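# From Random Data to Exploration: How Many Rounds of Q-Targets Does In-Context Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-target pretraining turns random trajectories into an in-context policy by repeatedly freezing a target network and regressing on its targets. We determine what $k$ such rounds can achieve, with exact regressions, in $T$-step bandit tasks drawn from an arbitrary prior. The answer covers returns that evaluate greedy target policies, including one-step TD, corrected multi-step returns, Retrace and full policy iteration. The best worst-case ratio to the Bayes-optimal regret is exactly $T/k$, and one-step TD attains it. For any fixed number $A\ge3$ of arms, the best worst-case regret is
$$\Theta\Big(T\big/\sqrt{k\min\{k,\log(eT/k)\}}\Big).$$
One-step TD and undiscounted policy iteration both have worst-case regret $\Theta(T/\sqrt k)$. Multi-step returns therefore gain only the square root of a logarithm, and regret $O(\sqrt T)$ takes $\Theta(T)$ rounds. The obstruction is the greedy step: two regressions on the same data, followed by a randomized action rule, come within a factor $2A$ of the Bayes-optimal regret for every prior.

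## 1 Introduction

In-context reinforcement learning (ICRL) trains a sequence model on many tasks so that it can learn a new task from its interaction history. Supervised approaches imitate a good learner or predict optimal actions (Laskin et al., 2023; Lee et al., 2023). Lin et al. (2026) instead regress on Bellman targets. Their method, QTPT, produces useful policies from uniformly random actions.

Random data contain no example of deliberate exploration. In a bandit, one regression on logged returns yields the myopic policy, which plays the highest posterior mean. Exploration must therefore come from repeated improvement of the targets. The analysis of Lin et al. concerns the ideal Bellman-error minimizer and does not say how fast this happens. They suggest multi-step returns as a next step.

Longer returns look promising. A one-step backup extends the planning horizon by one step, whereas full policy evaluation sees the whole horizon at once. We show that in the worst case the difference is almost nothing.

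Our contributions are the following.

1. We prove that $k$ rounds of TD or policy iteration have Bayes regret at most $T/k$ times the optimum, for every prior. No choice of greedy targets improves this factor.

2. We find the optimal worst-case regret of $k$ rounds for all $1\le k\le T$, up to factors depending only on the number $A\ge3$ of arms. One prior gives the lower bound simultaneously for all return lengths, discounts and tie-breaking rules. Policy iteration with a tuned discount matches it.

3. We show that randomization removes the barrier. Two regressions suffice for regret within a factor $2A$ of optimal, at every horizon.

### 1.1 Related Work

**Q-Learning.** Modified policy iteration interpolates between value and policy iteration (Puterman and Shin, 1978). Munos et al. (2016) unify its off-policy relatives. Laidlaw et al. (2023) find that a few backups of the random policy's Q-function solve many single-task benchmarks.

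Policy iteration can be slow in specially built MDPs (Fearnley, 2010), and in discretized control and obstacle problems its iteration count can grow with the grid (Santos and Rust, 2004; Bokanowski et al., 2009). Our warm-up bound, Proposition 3.3(a), is an effect of the latter kind. The sharp bound needs a different construction. A bandit's belief transitions must obey Bayes' rule, and rewards necessarily leak information about the best arm.

**In-Context Reinforcement Learning.** Lin, Bai and Mei (2024) analyze supervised pretraining, and Lin et al. (2026) analyze Q-targets. Both study statistical and approximation error. We study the error that remains when both vanish.

**Meta-RL and belief-state control.** The Bellman fixed point on histories is the Bayes-optimal policy (Duff, 2002). Discounted policies can stop learning (Rothschild, 1974), and one-step lookahead has known weaknesses in Bernoulli bandits (Edwards et al., 2017). Qu et al. (2025) ask how many improvement steps bring Thompson sampling close to the Bellman-optimal policy. We address the corresponding worst-case question starting from the random policy, for which we know of no earlier matching bounds. Proposition 3.1 is a rolling-horizon bound in the tradition of Hernández-Lerma and Lasserre (1990).

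Our randomized rule is a form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Its analysis combines the charging idea of harmonic online algorithms (Raghavan and Snir, 1994) with the replay of stored samples (Joulani et al., 2013).

## 2 Model Setting

### 2.1 Preliminaries

There are $A\ge2$ arms, a finite outcome set $\mathcal O$ of arbitrary size, and a reward map $r:\mathcal O\to[0,1]$. A task $M$ assigns an outcome distribution to each arm $a$, with mean reward $\mu_a$. Write $\mu^*=\max_a\mu_a$. A task is drawn from a prior $\Lambda$ and played for $T$ steps, with independent outcomes given the task and the arms.

The *context* at time $t$ is $x_t=(a_1,o_1,\dots,a_{t-1},o_{t-1})$. The behavior policy is uniform, and we consider only contexts of positive probability under it. Define
$$\bar\mu(x,a)=\mathbb E[\mu_a\mid x],\qquad \Delta(x,a)=\mathbb E[\mu^*-\mu_a\mid x],\qquad e(x)=\min_a\Delta(x,a).$$
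The Bayes regret of a policy is $\mathsf{Reg}(\pi)=\mathbb E^\pi\sum_{t\le T}\Delta(x_t,a_t)$. Let $R_h(x)$ be the least expected regret over $h$ steps starting from the posterior at $x$, and let $\mathsf{OPT}_h=R_h(x_1)$.

We use one result from bandit theory. For an absolute constant $C_0$ and every $h$, some policy has expected $h$-step regret at most $C_0\sqrt{Ah}$ on every task with rewards in $[0,1]$ (Audibert and Bubeck, 2009). Hence $R_h(x)\le C_0\sqrt{Ah}$.

Throughout, $1\le k\le T$, the letters $c,C$ denote positive absolute constants, and
$$\ell=\min\{k,\log(eT/k)\}.$$

### 2.2 Algorithm

A *round* is one exact regression on frozen targets.

> **Algorithm 1: Q-target pretraining with $k$ rounds**
>
> 1. Let $Q_1(x_t,a_t)$ be the regression of a logged return $r_t+\sum_{s=1}^{T-t}\omega_sr_{t+s}$, with any fixed weights $\omega_s$.
> 2. For $j=1,\dots,k-1$, let $\pi_j$ be greedy for $Q_j$. Choose $\gamma_j\in[0,1]$ and probability weights $w_{j,m}$, and set
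> $$Q_{j+1}=\sum_{m\ge0}w_{j,m}\Gamma_j^mQ_j,\qquad (\Gamma_jQ)(x,a)=\mathbb E\big[r+\gamma_jQ(x',\pi_j(x'))\mid x,a\big],$$
> where $x'$ is the next context and values after time $T$ are zero.
> 3. Deploy a policy $\pi_k$ that is greedy for $Q_k$.

We name two cases.

- **TD** takes $\omega=0$ and $Q_{j+1}=\Gamma_jQ_j$ with $\gamma_j=1$. It is hard-max QTPT with $k$ successive target networks, the first equal to zero.
- **PI($\gamma$)** takes $Q_{j+1}=\Gamma_j^TQ_j$ with $\gamma_j=\gamma$. It is exact policy iteration.

Importance-weighted $m$-step and $\lambda$-returns are also instances. So are Watkins's Q($\lambda$), Tree Backup and Retrace. With uniform logging and a deterministic greedy target, these three have $w_{j,m}=(1-\lambda/A)(\lambda/A)^{m-1}$ for $m\ge1$.

### 2.3 Analysis Framework

Our lower bounds hold for a larger class. A *plan of order $j$* at time $t$ is a sequence $\sigma=(i_1,\dots,i_h)$ in $\{1,\dots,j\}$, with $0\le h\le T-t$. The only plan of order zero is empty. Let $C^\sigma(x_t,a)$ be the expected total regret of pulling $a$ and then using $\pi_{i_1},\dots,\pi_{i_h}$ for one step each.

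**Definition 2.1 (Greedy Scheme).** Deterministic policies $\pi_1,\dots,\pi_k$ form a greedy scheme if, for every $j$ and $x$, the arm $\pi_j(x)$ minimizes some convex combination of the functions $C^\sigma(x,\cdot)$ over plans of order $j-1$.

The combination may depend on the round, the context and the prior. Ties may be broken arbitrarily.

**Lemma 2.2.** Every run of Algorithm 1 is a greedy scheme.

## 3 Main Analysis and Results

Propositions 3.1 and 3.2 give the upper bounds, and Propositions 3.3 and 3.4 give the lower bounds. Theorem 3.5 combines them. All proofs are in Appendix A.

### 3.1 Upper Bounds

**Proposition 3.1 (Guarantee for Every Prior).** Both TD and PI(1) satisfy
$$\mathsf{Reg}(\pi_k)\le\frac Tk\,\mathsf{OPT}_k\le\min\Big\{\frac Tk\,\mathsf{OPT}_T,\ C_0T\sqrt{\frac Ak}\Big\}.$$

Thus the average regret over all $T$ steps is at most the optimal average regret over $k$ steps. An intermediate discount improves the worst-case rate.

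**Proposition 3.2 (Gain from a Tuned Discount).** Let $H=\lceil\sqrt{Tk}\rceil$ and $\gamma=1-1/H$. For every prior, PI($\gamma$) satisfies
$$\mathsf{Reg}(\pi_k)\le CA^{3/2}\frac{T}{\sqrt{k\ell}}.$$

Taking $H$ much larger than $k$ makes a $k$-step experiment worthwhile even if it rarely changes the decision. Taking $H$ much smaller than $T$ prevents the policy from postponing that experiment for long.

### 3.2 Lower Bounds

Polynomially many rounds are needed in the simplest instances.

**Proposition 3.3 (Two Bernoulli Arms).** There are priors supported on two tasks, each with two Bernoulli arms, such that:

(a) under one prior, every greedy scheme has $\mathsf{Reg}(\pi_k)\ge cT/k$;

(b) under another, TD has $\mathsf{Reg}(\pi_k)\ge cT/\sqrt k$.

This leaves room for a quadratic speedup. Resolving a gap $\delta$ takes about $\delta^{-2}$ pulls, but about $\delta^{-1}$ lucky pulls reverse the myopic decision. Policy iteration can enlarge its exploration region by one such pull per round. Our main lower bound shows that a prior can block this mechanism.

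**Proposition 3.4 (Lower Bound for All Greedy Schemes).** Let $A\ge3$. Each statement below holds for some finite outcome set and finitely supported prior.

(a) Every greedy scheme has $\mathsf{Reg}(\pi_k)\ge cT/\sqrt{k\ell}$.

(b) For a prescribed $\varepsilon>0$, every greedy scheme has $\mathsf{Reg}(\pi_k)\ge(T/k-\varepsilon)\mathsf{OPT}_T$, and $\mathsf{OPT}_T>0$.

(c) PI(1) has $\mathsf{Reg}(\pi_k)\ge cT/\sqrt k$.

In the construction, one arm reveals the best action through a $k$-share secret-sharing scheme (Shamir, 1979). The myopic policy collects the shares only after a long delay. This delay depends on the evidence seen so far, and it is tuned so that no single exploratory pull improves on waiting. The improvement becomes visible only through a chain of $k$ deviations.

### 3.3 Final Bound

A *greedy pretraining rule* assigns a greedy scheme to each prior. The suprema below range over finite outcome sets, reward maps and priors, with $\mathsf{OPT}_T>0$ in the ratio.

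**Theorem 3.5 (What $k$ Rounds Achieve).** For all $A\ge3$ and $1\le k\le T$,
$$\inf_{\text{rules}}\ \sup_\Lambda\ \frac{\mathsf{Reg}(\pi_k)}{\mathsf{OPT}_T}=\frac Tk,\qquad\qquad \frac{cT}{\sqrt{k\ell}}\ \le\ \inf_{\text{rules}}\ \sup_\Lambda\ \mathsf{Reg}(\pi_k)\ \le\ \frac{CA^{3/2}T}{\sqrt{k\ell}}.$$
TD and PI(1) attain the first infimum. For fixed $A$, each has worst-case regret $\Theta(T/\sqrt k)$.

In particular, a guarantee of $O(\sqrt T)$ regret forces $(k/T)\log(eT/k)$ to be bounded away from zero. It therefore needs $k=\Omega(T)$ rounds, the same order as exact backward induction.

### 3.4 When Two Rounds Suffice

Use the same uniformly logged trajectories. First regress $r_t$ on $(x_t,a_t)$, obtaining $\bar\mu$. Then regress the best prediction at the last context on each earlier context:
$$v(x_t)=\mathbb E^{\mathrm{unif}}\big[\max_b\bar\mu(x_T,b)\,\big|\,x_t\big].$$
The predicted gaps $v(x)-\bar\mu(x,a)$ are nonnegative by Jensen's inequality. Let $\pi^{\mathrm h}$ play an arm with zero predicted gap if there is one. Otherwise let
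$$\pi^{\mathrm h}(a\mid x)\propto\frac1{v(x)-\bar\mu(x,a)}.$$

**Proposition 3.6 (Two Rounds with Randomization).** For every prior and horizon, $\mathsf{Reg}(\pi^{\mathrm h})\le2A\cdot\mathsf{OPT}_T$.

This rule has no tuning parameter and uses neither task labels nor importance weights. If greedy deployment is required, a third round can evaluate $\pi^{\mathrm h}$. By policy improvement, the policy greedy for that Q-function obeys the same bound.

## 4 Limitations

The results count exact regressions. They do not bound the data or network size needed to perform them.

The priors of Proposition 3.4 use large outcome sets and very small action-value margins, so we do not claim that they describe typical benchmarks. For plain Bernoulli feedback, or for two arms, our bounds leave the optimal rate between $T/k$ and $T/\sqrt{k\ell}$. We have not optimized the dependence on $A$. Softmax targets, which the QTPT implementation uses, and uncorrected multi-step returns fall outside Definition 2.1.

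## 5 Conclusion and Future Work

Greedy Q-targets do create exploration from random data, but in the worst case they need a number of rounds linear in the horizon. Longer returns do not change this, while a suitable randomization reduces the number to two. It remains open whether annealed softmax targets can succeed in polylogarithmically many rounds, and whether policy iteration is faster when the arms are independent under the prior.

## A Proofs

### A.1 Proofs Related to the Framework

#### A.1.1 Proof of Lemma 2.2

Let $V^\sigma(x,a)$ be the expected total reward of $a$ followed by $\sigma$, and let $\bar\mu(x)$ be the average of $\bar\mu(x,a)$ over arms. Say that $Q$ has order $j$ if
$$Q(x_t,a)=\sum_\sigma u_{t,\sigma}V^\sigma(x_t,a)+b_t\bar\mu(x_t),$$
where $u_t$ is a distribution on plans of order $j$, and $u_t,b_t$ depend only on $t$.

The function $Q_1$ has order zero. If $Q$ has order $j$, then so does $\Gamma_jQ$. Indeed, it equals $V^\emptyset$ at time $T$. Since $\bar\mu(x_t)$ is a martingale, at earlier times it equals
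$$(1-\gamma_j)V^\emptyset+\gamma_j\sum_\sigma u_{t+1,\sigma}V^{(j,\sigma)}+\gamma_jb_{t+1}\bar\mu.$$
Convex combinations preserve the order, so $Q_{j+1}$ has order $j$. Finally, $V^\sigma+C^\sigma=(|\sigma|+1)\mathbb E[\mu^*\mid x]$ does not depend on the arm. ∎

#### A.1.2 Basic Properties of Bayes Regret

**Lemma A.1.**

(i) Under any policy, $e(x_t)$ and $R_h(x_t)$, for fixed $h$, are supermartingales.

(ii) If an optimal $h$-step policy from $x$ takes its last action at $x'$, then $\mathbb Ee(x')\le R_h(x)/h$.

(iii) $R_h-R_{h-1}\le R_h/h$.

*Proof.* Both functions in (i) are minima of linear functionals of the posterior, which is a martingale. By (i), each of the $h$ steps in (ii) has expected regret at least $\mathbb Ee(x')$.

For (iii) with $h\ge2$, append a myopic step to an optimal $(h-1)$-step policy. Parts (i) and (ii) give $R_h\le\frac h{h-1}R_{h-1}$, which rearranges to (iii). The case $h=1$ is an equality. ∎

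### A.2 Proofs Related to the Upper Bounds

For PI($\gamma$), let $J_j(x_t)$ be the expected discounted regret of $\pi_j$ from time $t$ through $T$. Put
$$H_t=\sum_{s=0}^{T-t}\gamma^s,\qquad (\mathcal BJ)(x)=\min_a\big\{\Delta(x,a)+\gamma\,\mathbb E[J(x')\mid x,a]\big\}.$$
The policy $\pi_1$ is myopic, so Lemma A.1(i) gives $J_1(x_t)\le H_te(x_t)$. The policy $\pi_{j+1}$ attains the minimum in $\mathcal BJ_j$, so backward induction gives $J_{j+1}\le\mathcal BJ_j\le J_j$.

Hence $J_k\le\mathcal B^nJ_1$ for $n\le k-1$. For any comparison policy run from $x_t$,
$$J_k(x_t)\le\mathbb E\Big[\sum_{s<n}\gamma^s\Delta(x_{t+s},a_{t+s})+\gamma^nH_{t+n}\,e(x_{t+n})\Big],\tag{1}$$
where terms after time $T$ are dropped.

#### A.2.1 Proof of Proposition 3.1

For PI(1), apply (1) with $t=1$, $n=k-1$ and an optimal $k$-step policy. By Lemma A.1(ii), the right side is at most $\mathsf{OPT}_k+(T-k)\mathsf{OPT}_k/k$.

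For TD, let $h_t=\min\{k,T-t+1\}$. The arm $\pi_k(x_t)$ is an optimal first action for the $h_t$-step problem, so
$$\Delta(x_t,a_t)=R_{h_t}(x_t)-\mathbb E[R_{h_t-1}(x_{t+1})\mid x_t].$$
Summing and using Lemma A.1(iii) and (i),
$$\mathsf{Reg}(\pi_k)=\mathsf{OPT}_k+\sum_{t=1}^{T-k}\mathbb E\big[(R_k-R_{k-1})(x_{t+1})\big]\le\frac Tk\mathsf{OPT}_k.$$
The remaining inequalities follow from $\mathsf{OPT}_k\le\mathsf{OPT}_T$ and $\mathsf{OPT}_k\le C_0\sqrt{Ak}$. ∎

#### A.2.2 Proof of Proposition 3.2

The next lemma shows that a short experiment has some value even for gaps too small to resolve reliably. It uses a truncated betting process (see Waudby-Smith and Ramdas, 2024).

**Lemma A.2 (Value of Rare Evidence).** Let $m\ge1$, $0<\theta\le1/2$ and $K=\exp(m\theta^2)$. From any context $x$, some $2m$-step policy has discounted regret at most $e(x)\sum_{s<2m}\gamma^s+2/\theta$ and ends at a context $x'$ with
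$$e(x)-\mathbb Ee(x')\ge\frac1K\Big(\frac{e(x)}{4A}-\frac1{2m\theta}\Big).$$

*Proof.* All expectations are conditional on $x$. Let $a$ be a myopic arm. Since $e(x)\le\sum_b\mathbb E(\mu_b-\mu_a)^+$, some $b\ne a$ has $\mathbb EX^+\ge e(x)/A$, where $X=\mu_b-\mu_a$.

Pull $b$ and $a$ in pairs. Let $Y_i\in[-1,1]$ be the reward of $b$ minus that of $a$ in pair $i$, and let $Z_n=\prod_{i\le n}(1+\theta Y_i)$. Stop after $\nu$ pairs, where $\nu$ is the first $n$ with $Z_n<1/2$ or $n=m$. Fill the remaining steps with $a$.

For a task with $X<0$, the increments of $\log Z_n$ have mean at most $\theta X$, and $Z_\nu\ge1/4$. Wald's identity gives $|X|\,\mathbb E_M\nu\le(\log4)/\theta$. If $X\ge0$, pulling $b$ costs no more than pulling $a$. This proves the regret bound.

Let $E$ be the event that $Z_n\ge1/2$ for all $n\le m$, and put $\Phi=\min\{Z_m,K\}\mathbf 1_E$. If $X<0$, then $\mathbb E_M\Phi\le(1+\theta X)^m$, so
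$$X\,\mathbb E_M\Phi\ge-|X|\exp(-m\theta|X|)\ge-\frac1{2m\theta}.$$

If $X\ge0$, then $\tilde Z_n=Z_n/(1+\theta X)^n\le Z_n$ is a mean-one martingale with $\mathbb E_M\tilde Z_m^2\le(1+\theta^2)^m\le K$. Optional stopping gives $\mathbb E_M[\tilde Z_m\mathbf 1_E]\ge1/2$. Since $\min\{z,K\}\ge z-z^2/(4K)$, we obtain $\mathbb E_M\Phi\ge1/4$.

Thus $\mathbb E[X\Phi]\ge\mathbb EX^+/4-1/(2m\theta)$. The variable $\Phi/K\in[0,1]$ is determined by $x'$. Playing $b$ with probability $\Phi/K$ at $x'$, and $a$ otherwise, shows that $\mathbb Ee(x')\le e(x)-\mathbb E[X\Phi]/K$. ∎

*Proof of the proposition.* Note that $k\le H\le T$. Apply (1) with an optimal $k$-step policy and $n=k-1$, and also with $n=0$. At every context,
$$J_k(x)\le B:=2C_0H\sqrt{A/k},\qquad J_k(x)\le He(x).\tag{2}$$
Along the trajectory of $\pi_k$, telescoping gives
$$\mathsf{Reg}(\pi_k)=J_k(x_1)+\frac1H\sum_{t=2}^T\mathbb EJ_k(x_t).\tag{3}$$
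So $\mathsf{Reg}(\pi_k)\le4C_0T\sqrt{A/k}$. This suffices if $k\le2$ or $T<4k$, because then $\ell\le3$.

Otherwise set
$$m=\lfloor(k-1)/2\rfloor\ge k/4,\qquad\theta=\tfrac12\sqrt{\ell/k},\qquad\eta=\frac1{m\theta}\le\frac8{\sqrt{k\ell}}.$$
Here $H\ge4m$. For $t\le T-2H$,
$$\gamma^{2m}H_{t+2m}\ge H(\gamma^{2m}-\gamma^{2H})\ge H/3.$$
Use the policy of Lemma A.2 in (1). Its gain $e(x)-\mathbb Ee(x')$ is nonnegative, so
$$J_k(x_t)\le H_te(x_t)+2m\eta-\frac H{3K}\Big(\frac{e(x_t)}{4A}-\frac\eta2\Big).$$

Let $e_t=\mathbb E^{\pi_k}e(x_t)$ for $t\le T$ and $e_t=0$ afterwards. This sequence is nonincreasing, and $\mathbb EJ_k(x_t)\ge\sum_{s=0}^{T-t}\gamma^se_{t+s}$. Therefore
$$e_t\le2A\eta+\frac{12AK}H\Big(2m\eta+\sum_{s\ge0}\gamma^s(e_t-e_{t+s})\Big).$$

Sum this over $H\le t\le T-2H$. We have $\sum_{t\ge H}(e_t-e_{t+s})\le se_H$ and $\sum_ss\gamma^s\le H^2$. Also $B\ge J_k(x_1)\ge He_H/2$. Hence
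$$\sum_{t=H}^{T-2H}e_t\le2A\eta T\Big(1+\frac{12Km}H\Big)+24AKB.$$
In (3), use the second bound of (2) for these times, and the first bound for the at most $3H$ others. This gives
$$\mathsf{Reg}(\pi_k)\le2A\eta T\Big(1+\frac{12Km}H\Big)+28AKB.$$
Finally, $K\le(eT/k)^{1/8}$, so $Km/H\le C$ and $K\sqrt\ell\le C\sqrt{T/k}$. Together with $B\le4C_0\sqrt{AT}$, this proves the claim. ∎

### A.3 Proofs Related to the Lower Bounds

#### A.3.1 The Basic Instance

Fix $0<\beta\le1/(20\sqrt k)$, put $\delta=\beta/8$, and take a prime $q>2k$. A task is *good* with probability $1/7$ and *bad* otherwise. It also contains a polynomial $P$ over $\mathbb F_q$ of degree less than $k$, uniform subject to $P(0)=\mathbf 1\{\text{good}\}$. Each outcome consists of a Bernoulli reward and a label, independent given the task.

| Arm | Mean reward | Label |
|---|---|---|
| wait | $1/2-\delta$ | a uniform token in $\{0,\dots,L-1\}$ |
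| coin | $1/2$ if good, $(1-\beta)/2$ if bad | a uniform token in $\{0,\dots,L-1\}$ |
| share | $1/2-\delta$ | $(u,P(u))$, with $u$ uniform in $\mathbb F_q\setminus\{0\}$ |

The integer $L$ is chosen later. Any further arms are copies of wait. In a good task, wait and share have gap $\delta$. In a bad task, coin has gap $3\delta$.

At a context, we use the following notation:

- $p$ is the posterior probability of good;
- $S$ and $F$ count the coin's successes and failures, and $n=S+F$;
- $N$ counts share pulls, and $d$ counts the distinct points $u$ seen.

Fewer than $k$ distinct shares are independent of $P(0)$, and $k$ shares determine it. Call a context *resolved* if $d\ge k$. At an unresolved context,
$$\log\frac p{1-p}=-\log6-S\log(1-\beta)-F\log(1+\beta)\le-\log6+\beta(S-F)+\beta^2n.$$
Consequently,
$$n\le k\ \text{ and }\ \beta(S-F)\le\tfrac12\quad\Longrightarrow\quad p\le\tfrac14.\tag{4}$$

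Let $D_d$ be the number of further share pulls needed for resolution. It is independent of the task. We have $\mathbb ED_d\le2k$, and $\mathbb ED_d\to k-d$ as $q\to\infty$. Put
$$\tau_h(d)=\mathbb E\min\{D_d,h\},\qquad f(p)=p-\tfrac{16}9\big((p-\tfrac14)^+\big)^2.$$

**Lemma A.3.** From an unresolved context, every policy has $h$-step regret at least $\delta f(p)\tau_h(d)$. The inequality is strict if the first pull is the coin. If the share arm is removed, the same holds for $h\le k$ with $\tau_h=h$.

*Proof.* The function $f$ is concave with $f(1)=0$ and $f'(1)=-5/3$, so $0\le f(p)\le\min\{p,\frac53(1-p)\}$.

Use induction on $h$, setting $\tau=0$ at resolved contexts. Wait and share cost $p\delta\ge\delta f(p)$ and leave $p$ unchanged unless resolution occurs. They are therefore covered by $\tau_h(d)\le1+\tau_{h-1}(d)$ and $\tau_h(d)=1+\mathbb E\tau_{h-1}(d')$, respectively.

After a coin pull, the posterior $p'$ has mean $p$ and
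$$\operatorname{Var}p'\le\frac{p^2(1-p)^2\beta^2}{1-\beta^2}\le(1-p)\beta^2.$$
Hence $\mathbb Ef(p')\ge f(p)-\frac{16}9(1-p)\beta^2$. Using $\tau_{h-1}\le2k$,
$$3(1-p)\delta+\delta\tau_{h-1}\mathbb Ef(p')-\delta f(p)\tau_h\ge\delta(1-p)\Big(3-\frac53-\frac{32}9k\beta^2\Big)>0.\qquad∎$$

In particular, when $p\le1/4$, it is optimal at every horizon to collect shares until resolution and then play a best arm.

#### A.3.2 Proof of Proposition 3.3

Remove the share arm and all labels. Waiting forever has regret $T\delta/7$.

(a) Take $\beta=1/(20k)$. By (4), $p\le1/4$ whenever $n\le k$. We show by induction that $\pi_j$ waits whenever $n\le k-j$. After either action at such a context, every plan of order $j-1$ waits throughout. For a plan of length $h$, waiting first costs $(h+1)p\delta$. Pulling the coin first costs $3(1-p)\delta+hp\delta$, which is strictly larger. So $\pi_k$ waits forever.

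(b) Take $\beta=1/(20\sqrt k)$. By Lemma A.3, at $p=1/7$ the coin is a strictly suboptimal first action for every horizon at most $k$. So TD waits forever.

Both arguments allow extra copies of the wait arm. ∎

#### A.3.3 Enforcing a Choice Among Ties

The next lemma lets the prior dictate how ties are resolved, in all rounds at once.

**Lemma A.4.** Let $\Lambda$ be finitely supported, and let $\Omega_1\supseteq\dots\supseteq\Omega_k$ be sets of its contexts. Let $g$ be a deterministic policy that depends only on the multiset of observed arm–outcome pairs. Suppose that, under $\Lambda$:

1. For $x\in\Omega_1$, the arm $g(x)$ minimizes $\Delta(x,\cdot)$.
2. For $1\le j<k$, $x_t\in\Omega_{j+1}$, and any sequence of $h\le T-t$ policies agreeing with $g$ on $\Omega_j$, the arm $g(x_t)$ minimizes the expected regret of one pull followed by that sequence.

Then there is a finitely supported prior $\Lambda'$, on a larger finite outcome set, with the following property. For every $\xi\in(0,1)$, every greedy scheme for $(1-\xi)\Lambda+\xi\Lambda'$ has $\pi_j=g$ on $\Omega_j$ for all $j$.

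If condition 2 holds only for $h=T-t$, the conclusion holds for PI(1).

*Proof.* Let $\mathcal Y$ be the finite set of count vectors $y=(y_{a,o})$ of contexts in $\Omega_1$. Their entries are at most $T-1$.

Fix a small $\epsilon>0$ and define a task $M_y$ for each $y\in\mathcal Y$. Arm $a$ emits each old outcome $o$ with probability $\epsilon^{2(T-y_{a,o})}\le\epsilon^2$. Otherwise it emits a new outcome that identifies $y$ and pays $\mathbf 1\{a=g(y)\}$. Give $M_y$ prior weight proportional to $\epsilon^{\|y\|_2^2}$. This defines $\Lambda'$.

After a new outcome the task is known. By induction on the round, every policy in a greedy scheme then plays optimally.

At a context with counts $y$, the prior weight times the likelihood of $M_{y'}$ is proportional to
$$\epsilon^{\|y'\|_2^2+2T\|y\|_1-2\langle y',y\rangle}=\epsilon^{2T\|y\|_1-\|y\|_2^2}\,\epsilon^{\|y'-y\|_2^2}.$$
So each other new task has at most $\epsilon$ times the weight of $M_y$.

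Fix any plan, and measure contributions to $C^\sigma$ in units of the posterior weight of $M_y$. If the first arm is $g(y)$, the new tasks contribute at most $T|\mathcal O|\epsilon^2+T|\mathcal Y|\epsilon$. For any other first arm they contribute at least its gap in $M_y$, which is at least $1-2|\mathcal O|\epsilon^2$. Choose $\epsilon$ so that the first quantity is smaller than the second.

Now use induction on $j$. At $x\in\Omega_j$, the old tasks' contribution to each relevant $C^\sigma(x,\cdot)$ is minimized by $g(x)$, by condition 1 or 2. The new tasks' contribution is minimized only by $g(x)$. So $g(x)$ is the unique minimizer of every convex combination. ∎

#### A.3.4 Proof of Proposition 3.4

**Step 1 (The delaying policy).** Choose rationals $\theta\in(0,1/2]$ and $\psi_0\in(0,1)$, and define
$$\psi=\psi_0(1+\theta)^S(1-\theta)^F.$$
In a good task, a coin pull preserves the mean of $\psi$. Our parameter choices will ensure the following condition.

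> $(*)$ At an unresolved context with $n\le k-1$ and $\psi<1$, we have $p\le1/4$, both now and after one more coin pull.

For $\psi<1$ set
$$\varphi(\psi)=\frac{\theta^2\psi}{(1-\psi)^2},\qquad\rho(\psi)=\frac1{1+\varphi(\psi)},$$
and set $\rho(\psi)=0$ for $\psi\ge1$. Only finitely many values of $\rho$ occur, and they are rational. Let $L$ be a common denominator.

Call an unresolved context *idle* if the sum of its tokens modulo $L$ is less than $L\rho(\psi)$, and *active* otherwise. The empty context is idle. A wait or coin pull makes the token sum uniform again, and a share pull leaves it unchanged.

Let $g$ wait when idle, pull share when active, and play a best arm when resolved. This policy depends only on the multiset of observations. Let $\Omega_j$ consist of

- all resolved contexts;
- all active contexts with $p\le1/4$;
- all idle contexts with $n+N\le k-j$.

Idle contexts have $\psi<1$. By $(*)$, every unresolved context in $\Omega_j$ thus has $p\le1/4$, and $g$ never leaves $\Omega_j$. Condition 1 of Lemma A.4 holds because $p\le3(1-p)$ there.

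**Step 2 (One coin pull saves little delay).** Just after a fresh token, the number $G_\psi$ of further waits under $g$ satisfies $\Pr(G_\psi\ge s)=\rho(\psi)^s$. For an integer $m\ge0$, put
$$W_m(\psi)=\mathbb E\min\{G_\psi,m\}=\sum_{s=1}^m\rho(\psi)^s.$$
As a function of $\varphi$, this sum is convex with derivative in $[-\varphi^{-2},0]$. Also $\varphi''=\theta^2(4+2\psi)/(1-\psi)^4$. So on $(0,1)$,
$$W_m''(\psi)\ge-\frac{\varphi''}{\varphi^2}\ge-\frac6{\theta^2\psi^2}.$$
The function $W_m$ is continuously differentiable at $1$ and vanishes beyond it. Hence $W_m(\psi)-6\theta^{-2}\log\psi$ is convex on $(0,\infty)$.

Let $\psi'=(1\pm\theta)\psi$ with equal probabilities. Jensen's inequality gives, for every $m$,
$$\mathbb EW_m(\psi')\ge W_m(\psi)+3\theta^{-2}\log(1-\theta^2)\ge W_m(\psi)-4.\tag{5}$$

**Step 3 (No single deviation helps).** We verify condition 2 at $x\in\Omega_{j+1}$, for a continuation of length $h$ that agrees with $g$ on $\Omega_j$.

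If $x$ is resolved, starting with $g(x)$ gives zero regret. If $x$ is active, it gives regret $p\delta\tau_{h+1}(d)$, which is optimal by Lemma A.3.

Suppose $x$ is idle. Every successor has $n+N\le k-j<k$, so it is unresolved. By $(*)$ it belongs to $\Omega_j$, and the continuation therefore follows $g$. That continuation incurs regret only in good tasks, at rate $\delta$ until resolution. With the waiting and sharing times independent, the three first actions cost
$$\begin{aligned}
\text{wait:}\quad&p\delta\,\big(1+\mathbb E\min\{G_\psi+D_d,\ h\}\big),\\
\text{share:}\quad&p\delta\,\big(1+\mathbb E\min\{1+G_\psi+D_{d'},\ h\}\big),\\
\text{coin:}\quad&3(1-p)\delta+p\delta\,\mathbb E\min\{G_{\psi'}+D_d,\ h\}.
\end{aligned}$$
Here $d'$ is the number of distinct shares after the share pull. The first two costs are equal, since $1+D_{d'}$ has the law of $D_d$.

For the coin, condition on $D_d$ and apply (5) with $m=(h-D_d)^+$. Its cost exceeds that of waiting by at least
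$$\delta\big(3(1-p)-p-4p\big)\ge\delta.$$

Lemma A.4 now applies. The empty context lies in $\Omega_k$, so $\pi_k$ follows $g$ on all the original tasks. Under the mixed prior, every greedy scheme satisfies
$$\mathsf{Reg}(\pi_k)\ge(1-\xi)\frac{\delta T}7\rho(\psi_0)^T,\qquad\text{while}\qquad0<\mathsf{OPT}_T\le\frac\delta7\,\mathbb ED_0+\xi T.\tag{6}$$
The upper bound comes from collecting the shares immediately.

**Step 4 (Part (a)).** Take
$$\beta=\frac1{20\sqrt{k\ell}},\qquad\psi_0=\frac{k^2}{4T^2},\qquad\xi=\frac12,$$
and a rational $\theta\in[\frac14\sqrt{\ell/k},\frac12\sqrt{\ell/k}]$. Since $\log\psi\ge\log\psi_0+\theta(S-F)-\theta^2n$, a context as in $(*)$ has
$$S-F+1\le\min\big\{k,\ \theta k+\theta^{-1}\log(1/\psi_0)+1\big\}.\tag{7}$$
If $\ell=k$, the first entry is $\sqrt{k\ell}$. Otherwise $\log(1/\psi_0)\le2\ell$, and the second entry is at most $10\sqrt{k\ell}$. In both cases (4) gives $(*)$.

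Since $\ell\le T/k$, we have $\varphi(\psi_0)\le1/(9T)$ and hence $\rho(\psi_0)^T\ge1/2$. Now (6) gives $\mathsf{Reg}(\pi_k)\ge\delta T/28=cT/\sqrt{k\ell}$.

**Step 5 (Part (b)).** Take $\beta=1/(20k)$ and $\theta=1/2$. Then (4) gives $(*)$ for every $\psi_0$. Let $\psi_0\to0$, $q\to\infty$ and $\xi\to0$. The two bounds in (6) tend to $\delta T/7$ and $\delta k/7$, whose ratio is $T/k$.

**Step 6 (Part (c)).** If $k>T/4$, then $\ell\le3$ and part (a) suffices. Otherwise take $\beta=1/(20\sqrt k)$, $\theta=1/(2\sqrt k)$, $\psi_0=1/2$ and $L=1$. Condition $(*)$ follows from (7) and (4).

Replace the random delay by a deterministic one. If $N_w$ counts the wait pulls, call an unresolved context idle when
$$U:=\big(\lceil T(1-\psi)/4\rceil-N_w\big)^+>0.$$
Define $g$ and $\Omega_j$ as before. Idle contexts still have $\psi<1$, so closure of $\Omega_j$, condition 1, and the resolved and active cases are unchanged.

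Consider an idle $x_t\in\Omega_{j+1}$ with $h=T-t$. Wait and share both cost $p\delta\,\mathbb E\min\{U+D_d,h+1\}$. After a coin pull, the new delay satisfies $U'\le T/4+1-N_w$. In a good task, $\mathbb EU'\ge U-1$ because $\mathbb E\psi'=\psi$.

Since $h\ge T-N_w-k+1$, we have $h-U'\ge k$. Choose $q$ so large that $\mathbb E\min\{D_d,k\}\ge\mathbb ED_d-1$ for all $d<k$. The coin then costs at least
$$3(1-p)\delta+p\delta\,(U+\mathbb ED_d-2),$$
which exceeds the cost of waiting.

Lemma A.4 applies to PI(1). With $\xi=1/2$, its policy $\pi_k$ waits at least $T/8$ steps on the original tasks. Its regret is at least $\delta T/112=cT/\sqrt k$. ∎

**Remark (Reward-only feedback).** The labels need not be separate observations. Attach an independent fair sign to each outcome $o$, which does not affect the proof, and report only the reward $\frac14+\frac12r(o)\pm\zeta_o$. For small generic $\zeta_o>0$, this number identifies $o$, and every gap is halved exactly. So Proposition 3.4 also holds when the agent sees only rewards.

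#### A.3.5 Proof of Theorem 3.5

Propositions 3.1 and 3.4(b) give the exact ratio. Propositions 3.2 and 3.4(a) give the optimal regret. Propositions 3.1, 3.3(b) and 3.4(c) give the rates for TD and PI(1), with copies of the wait arm added in 3.3(b). ∎

### A.4 Proofs Related to the Randomized Rule

**Lemma A.5 (Replay Inequality).** Every policy $\pi$ satisfies
$$\mathbb E^\pi\sum_{t=1}^T\min_a\big\{\pi(a\mid x_t)\Delta(x_t,a)\big\}\le\mathsf{OPT}_T.$$

*Proof.* Given the task, draw an i.i.d. stack of outcomes for each arm. Run $\pi$ and a deterministic Bayes-optimal policy $\pi^*$ on the same stacks.

At time $t$, replay $\pi^*$ using only the stack entries contained in $x_t$. There are fewer than $T$ of these, so at some point $\pi^*$ requests a missing entry. Let $\alpha_t$ be the arm of the first such request. It is determined by $x_t$.

If $a_t=\alpha_t$, then $\pi$ draws an entry that $\pi^*$ also draws in its full run. Different times give different entries. Thus $\sum_t\mathbf 1\{a_t=\alpha_t\}(\mu^*-\mu_{a_t})$ is at most the sum of the gaps of the arms pulled by $\pi^*$. Taking expectations gives
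$$\mathbb E\sum_t\pi(\alpha_t\mid x_t)\Delta(x_t,\alpha_t)\le\mathsf{OPT}_T.\qquad∎$$

#### A.4.1 Proof of Proposition 3.6

Let $\bar e_t=\mathbb E^{\mathrm{unif}}e(x_t)$. Lemma A.5 for the uniform policy gives $\sum_{t\le T}\bar e_t\le A\cdot\mathsf{OPT}_T$. Define
$$z(x_t)=\mathbb E[\mu^*\mid x_t]-v(x_t)=\mathbb E^{\mathrm{unif}}[e(x_T)\mid x_t]\ge0.$$

The predicted gap of arm $a$ is $\Delta(x,a)-z(x)$. By construction, $\pi^{\mathrm h}(a\mid x)(\Delta(x,a)-z(x))$ is the same for all arms. Therefore
$$\sum_a\pi^{\mathrm h}(a\mid x)\Delta(x,a)\le A\min_a\big\{\pi^{\mathrm h}(a\mid x)\Delta(x,a)\big\}+z(x).$$
By Lemma A.5, the first term contributes at most $A\cdot\mathsf{OPT}_T$ over the horizon.

The quantity $\mathbb E^{\pi^{\mathrm h}}z(x_t)$ is the Bayes risk of selecting an arm after $t-1$ pulls by $\pi^{\mathrm h}$ and $T-t$ uniform pulls. Discarding the first $t-1$ observations can only increase this risk, so it is at most $\bar e_{T-t+1}$. These terms also sum to at most $A\cdot\mathsf{OPT}_T$. ∎
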